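# Dynamic Edge Weights for Decentralized Gradient Descent: An Optimal Transport Bound, Nearly Tight on Bidirectional Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much directed decentralized gradient descent (Di-DGD) can gain from edge weights that depend on the data and change at every iteration. We assume smooth losses, exact gradients, an exact Perron correction and slowly vanishing stepsizes $\gamma_k$. Suppose the iterates converge to a stationary point, and let $W$ be the per-agent cost of transporting the local gradients at that point along the graph until they cancel. On every strongly connected digraph, no sequence of weights keeps the largest consensus error asymptotically below $\gamma_kW$. Conversely, one refinement rule using global information keeps it below $n^{o(1)}\gamma_kW^\circ$, where $W^\circ$ is the same cost in round-trip distance. On bidirectional graphs $W^\circ=2W$, so the rule is optimal up to $n^{o(1)}$ on every such instance. Data-independent, doubly stochastic and slowly varying weights can each lose a factor $n^{1-o(1)}$. For non-convex losses with known transport capacities valid at all points, we also obtain a finite-time rate free of the spectral gap. In the worst case over graphs, this rate is optimal up to $n^{o(1)}$ among all zero-respecting methods.

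## 1. Introduction

In decentralized learning, $n\ge2$ agents exchange models over a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ in order to solve

$$\min_{\theta\in\mathbb R^d}F(\theta):=\frac1n\sum_{i=1}^nf_i(\theta),\tag{1}$$

where only agent $i$ can evaluate $f_i$. Decentralized gradient descent [1] and its directed version Di-DGD [2] combine local gradient steps with weighted averaging. Their usual analyses charge $\varsigma/\rho$ for heterogeneity, where $\varsigma$ bounds $\|\nabla f_i-\nabla F\|$ and $\rho$ is the spectral gap of the weights [3].

Du and Wai [4] asked whether the weights should depend on the data. Their D³GD algorithm adjusts them slowly so as to reduce the next consensus error, and gains 30–40% in experiments. Their follow-up [5] proves convergence of corrected variants. It keeps a myopic design, regarding optimization over whole weight sequences as intractable. Neither paper determines what the best weights can achieve.

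We show that the relevant quantity is an optimal transport cost. Our contributions are as follows.

- We prove a lower bound on the asymptotic consensus error of every convergent run, on every strongly connected digraph and for every sequence of weights (Theorem 2.3).
- We give a refinement rule, using global information, that meets this bound up to $n^{o(1)}$ on bidirectional graphs (Theorem 3.2). The same holds whenever every edge lies on a cycle of length $n^{o(1)}$.
- Given suitable capacities, we replace $\varsigma/\rho$ by a transport cost in the non-convex $T^{-2/3}$ rate, on every strongly connected digraph. A variant is nearly optimal among all zero-respecting methods in the worst case over graphs (Theorems 3.4 and 3.5).
- We show that data dependence, non-uniform Perron weights and fast variation can each be worth a factor $n^{1-o(1)}$ (Proposition 4.1). In particular, no slow refinement is nearly optimal on all instances, whatever its design function.

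**Related Works.** The data-aware designs of [6, 7] choose doubly stochastic matrices by optimizing upper bounds that still contain a mixing parameter. Non-reversible and time-inhomogeneous chains are known to mix faster than reversible ones, and changing the stationary distribution can remove bottlenecks [8, 9]. Those results concern worst-case inputs, whereas ours concern the data at hand. The link between optimal static conductances and optimal transport goes back to [10].

Hierarchical averaging appears in [11], and [12] exploits function similarity in a multi-timescale primal-dual method for convex problems. Gradient tracking [13] removes the heterogeneity term by adding a second state, and is preferable at very high accuracy. Our construction borrows region growing [14], widely spaced scales [15] and heavy paths [16]. Theorem 3.5 adapts the hard function of [17], its splitting across a network in [18], and a cutoff similar to that of [19].

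## 2. Preliminaries

An edge $(j,i)$ lets $j$ send to $i$. Let $\mathcal A_{\mathcal G}$ be the set of nonnegative row-stochastic matrices with $A_{ij}=0$ for $(j,i)\notin\mathcal E$. The following assumption holds throughout.

**Assumption 2.1.** The graph $\mathcal G$ is strongly connected, has all self-loops, and has diameter $D$. Each $\nabla f_i$ is $L$-Lipschitz.

A *schedule* is a sequence of matrices $A^k\in\mathcal A_{\mathcal G}$ and positive *masses* $m^k\in\mathbb R^n$ with

$$(m^{k+1})^\top A^k=(m^k)^\top,\qquad \mathbf 1^\top m^k=n.\tag{2}$$

The sequence $m^k/n$ is the classical time-varying substitute for the Perron vector [20]. Under a schedule, Di-DGD reads

$$\theta_i^{k+1}=\sum_jA^k_{ij}\theta_j^k-\frac{\gamma_k}{m_i^{k+1}}\nabla f_i(\theta_i^k).\tag{3}$$

The correction $1/m_i^{k+1}$ gives all agents equal influence: the average $\hat\theta^k=\frac1n\sum_im_i^k\theta_i^k$ moves by exactly $-\frac{\gamma_k}n\sum_i\nabla f_i(\theta_i^k)$. The model covers fixed irreducible weights with their Perron vector, all doubly stochastic sequences, and the combine-then-adapt form of gradient-push [21].

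We think of $Q^k_{ij}=m_i^{k+1}A^k_{ij}$ as the mass moved from $j$ to $i$ in step $k$, that is, between times $k$ and $k+1$. The column sums of $Q^k$ are $m^k$ and its row sums are $m^{k+1}$. Any such sequence of mass movements defines a schedule.

We measure the consensus error by

$$e_k^{\rm avg}=\frac1n\sum_im_i^k\|\theta_i^k-\hat\theta^k\|\ \le\ e_k^{\max}=\max_i\|\theta_i^k-\hat\theta^k\|,\qquad \chi=\limsup_{k\to\infty}\frac{e_k^{\max}}{\gamma_k}.$$

Some agent is at distance at least $e_k^{\max}/2$ from any given solution, so $\chi$ also limits the accuracy. Our asymptotic results use the next condition, which allows $\gamma_k=(k+1)^{-a}$ for $0<a\le1$.

**Assumption 2.2.** The stepsizes are positive, $\gamma_k\to0$, $\gamma_{k+1}/\gamma_k\to1$ and $\sum_k\gamma_k=\infty$.

Let $\ell(u,v)$ be the distance in $\mathcal G$ with directions ignored. Let $\ell^\circ(u,v)={\rm dist}(u,v)+{\rm dist}(v,u)$ be the round-trip distance. Given *capacities* $w_{uv}\ge0$ for $u\ne v$, an array $g=(g_i)_{i\in\mathcal V}$ of vectors is *$w$-routable* if

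$$g_i=\sum_v(\xi_{iv}-\xi_{vi})\quad\text{for some vectors with }\|\xi_{uv}\|\le w_{uv}.$$

Put ${\rm cost}(w)=\frac1n\sum_{u,v}\ell^\circ(u,v)w_{uv}$. When $\sum_ig_i=0$, let $W^\circ(g)$ be the least cost of capacities for which $g$ is routable. Define $W(g)$ in the same way with $\ell$ in place of $\ell^\circ$.

Both are norms. Routing everything to one agent gives $W^\circ(g)\le2D\max_i\|g_i\|$. Convex duality gives the Kantorovich–Rubinstein formula

$$W(g)=\max\Big\{\tfrac1n\sum_i\langle\phi_i,g_i\rangle:\ \|\phi_i-\phi_j\|\le1\text{ for all }(j,i)\in\mathcal E\Big\}.\tag{4}$$

If every edge lies on a directed cycle of length at most $c$, then $2W\le W^\circ\le cW$. Bidirectional graphs have $c=2$.

For a stationary point $\theta^*$ of $F$, write $g^*=(\nabla f_i(\theta^*))_i$.

**Theorem 2.3.** Under Assumption 2.2, every schedule whose iterates all converge to a stationary point $\theta^*$ satisfies

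$$\chi\ \ge\ \limsup_k\,e_k^{\rm avg}/\gamma_k\ \ge\ W(g^*).$$

The schedule may depend on the data, the trajectory and $\theta^*$. The bound persists if the corrections $1/m_i^{k+1}$ are multiplied by $1+o(1)$, as happens when Di-DGD estimates a fixed Perron vector. All proofs are in the appendices.

## 3. Transport-Based Di-DGD Algorithm

Let $\lambda=\lceil\log_23n\rceil$. For a sufficiently large absolute constant $c_0$, set

$$\Gamma=\lambda^{c_0}\exp\big(c_0\sqrt{\ln D\,\ln\lambda}\big)=n^{o(1)}.$$

### 3.1. A Schedule for Given Capacities

Our main tool is a schedule under which every routable input causes little disagreement.

**Theorem 3.1.** For any capacities $w$, one can compute in polynomial time a periodic schedule with period at most $\Gamma D$ and masses $m_i^k\ge1/\Gamma$ that has the following property. There are numbers $\kappa_a\ge0$ with $\sum_{a\ge1}\kappa_a\le\Gamma D$ such that, if $X^0=0$,

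$$X_i^{k+1}=\sum_jA_{ij}^kX_j^k+\frac{p_i^k+q_i^k}{m_i^{k+1}},\tag{5}$$

and every $p^k$ is $w$-routable, then for all $t$

$$\max_i\|X_i^t-\hat X^t\|\le\Gamma\,{\rm cost}(w)+\sum_{k<t}\kappa_{t-k}\max_i\|q_i^k\|.$$

Here $\hat X^t=\frac1n\sum_im_i^tX_i^t$.

The difficulty is that an agent holds only one model, so a model passing through it is mixed with whatever is there. We therefore carry long-range traffic in rare, heavy pulses. Being heavy, a pulse is hardly diluted along its route. Being rare, it seldom interrupts the cancellation of gradients at shorter range.

A *courier* is a positive mass following a periodic walk on $\mathcal G$, with self-loops allowed. A family of couriers that never leaves an agent empty defines the matrices $Q^k$. It therefore defines a schedule once its total mass is scaled to $n$.

Scale $w$ so that ${\rm cost}(w)=1$, which gives $\sum w_{uv}\le n/2$. (If $w=0$, build the schedule for any nonzero capacities.) Set

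$$h=\max\{1,\lceil\sqrt{\ln D/\ln\lambda}\,\rceil\},\quad K=10\lceil D^{1/h}\rceil,\quad P_j=4K^j,\quad s=12\lambda,\quad T_j=sP_j.$$

Then $h\le\lambda$ and $D\le K^h\le20^hD\le2^{6\lambda}$, so

$$2nT_h2^{-s}\le1.\tag{6}$$

**Clusters.** Start from the single level-$h$ cluster $\mathcal V$, and apply Lemma A.1 with diameters $K^{h-1},\dots,K$. Level $0$ consists of singletons. The partitions are nested, and each level-$j$ cluster induces a subgraph of diameter at most $K^j$. Let $w(\partial C)$ be the total capacity of the pairs with exactly one end in $C$. The lemma gives, for $j\ge1$,

$$\sum_{C\text{ of level }j}w(\partial C)\le10\lambda^2n/K^j.\tag{7}$$

The *hub* of a cluster is its lowest-numbered agent.

**Couriers.** Each cluster $C$ receives a *system* of couriers, of total mass $M(C)$, that stay inside $C$. The system of a singleton $\{v\}$ is one stationary *resident* of mass $a_v=1+\sum_u(w_{uv}+w_{vu})$.

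Now let $C$ have level $j\ge1$ and hub $r$. Its system has period $P_j$. With distances taken inside $C$, put

$$\tau_{\rm out}(v)={\rm dist}_C(r,v),\qquad\tau_{\rm in}(v)=P_j-{\rm dist}_C(v,r).$$

Fix a shortest-path tree from $r$ to the hubs of the children of $C$, and one from those hubs to $r$. All leaves of these trees are hubs of children. The system has three parts.

1. *The children's systems, shifted in time.* Let $b(v)$ be their mass at $v$ at time $\tau_{\rm out}(v)$ plus their mass there at time $\tau_{\rm in}(v)$. Averaging over shifts shows that each child $C'$ has a shift with
$$\sum_{v\in C'}b(v)\le2M(C').\tag{8}$$

2. *Carriers of level $j$.* Each leaf $z\neq r$ of either tree has a carrier. It leaves $r$ at time $0$, follows the out-tree to $z$, waits until $\tau_{\rm in}(z)$, and follows the in-tree back to $r$. These movements form the *outward* and *inward sweeps*.

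   To fix the masses, split each tree into heavy paths. These are vertex-disjoint paths ending in leaves, such that any root-to-leaf path meets at most $\lambda$ of them. Each heavy path $H$ contributes mass $10\lambda\sum_{v\in H}b(v)$ to the carrier of its leaf. Let $\mu_{\rm out}(v)$ and $\mu_{\rm in}(v)$ be the masses of the carriers whose outward and inward routes contain $v$. Along any root-to-leaf path of the respective tree,
$$\sum_{v\ne r}\frac{b(v)}{\mu_{\rm out}(v)}\le\frac1{10},\qquad\sum_{v\ne r}\frac{b(v)}{\mu_{\rm in}(v)}\le\frac1{10}.\tag{9}$$

3. *A stationary reservoir at $r$.* Its mass $R(C)$ is $T_jw(\partial C)$ plus $30$ times the mass in parts 1 and 2.

The schedule is the system of $\mathcal V$. By (8), the carriers of $C$ have total mass at most $40\lambda\sum_{C'}M(C')$. Hence $M(C)\le31(1+40\lambda)\sum_{C'}M(C')+T_jw(\partial C)$. With (7) and $\sum_va_v\le2n$, this yields

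$$M:=M(\mathcal V)\le\lambda^{O(h)}n.\tag{10}$$

### 3.2. Dynamic Refinement

The following rule needs no knowledge of $\theta^*$. Like the centralized scheme of [4], it uses the graph and the current gradients of all agents. Write $g_i^k=\nabla f_i(\theta_i^k)-\frac1n\sum_j\nabla f_j(\theta_j^k)$.

> **Algorithm 1 (Transport-Based Di-DGD).** Set $\tilde g=g^0$, and build the schedule of Section 3.1 for capacities attaining $W^\circ(\tilde g)$. Repeat:
>
> 1. Run (3) for one period of the schedule.
> 2. If $4D\max_i\|g_i^k-\tilde g_i\|>W^\circ(\tilde g)$, set $\tilde g=g^k$ and rebuild the schedule. Reach its initial masses in $2D$ further iterations of (3): keep mass $1/\Gamma$ at each agent, and route the rest through agent 1.

**Theorem 3.2.** Under Assumption 2.2, if the iterates of Algorithm 1 converge to a stationary point $\theta^*$, then $\chi\le3\Gamma\,W^\circ(g^*)$.

If $F$ is strongly convex, the iterates do converge to its minimizer. If moreover every edge lies on a cycle of length at most $c$, then

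$$W(g^*)\ \le\ \inf_{\text{all schedules}}\chi\ \le\ \chi(\text{Algorithm 1})\ \le\ 3c\,\Gamma\,W(g^*).$$

### 3.3. Finite-Time Rates

We now use a constant stepsize and a common starting point $\theta^0$ with $F(\theta^0)-\inf F\le\Delta$.

**Assumption 3.3.** We are given capacities $w$ with ${\rm cost}(w)\le\overline W$ such that $(\nabla f_i(\theta)-\nabla F(\theta))_i$ is $w$-routable for every $\theta$.

Bounded heterogeneity gives $\overline W=2D\varsigma$, but much less may suffice. Suppose the $f_i$ are mixtures of common $G$-Lipschitz class losses. Take any plan for moving samples that would equalize the class proportions. Then $\overline W$ can be taken as $G$ times the plan's average round-trip distance per sample. No data are actually moved.

**Theorem 3.4.** Under Assumption 3.3, without convexity:

(a) For every $T$, the schedule of Theorem 3.1 and a suitable stepsize give
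$$\frac1T\sum_{k<T}\max_i\|\nabla F(\theta_i^k)\|^2=O\bigg(\Big(\frac{\Gamma\,\overline WL\Delta}T\Big)^{2/3}+\frac{\Gamma DL\Delta}T\bigg).$$

(b) For every $\varepsilon>0$, some periodic schedule and stepsize give $\frac1{nT}\sum_{k<T}\sum_i\|\nabla F(\theta_i^k)\|\le\varepsilon$ as soon as $T$ exceeds
$$O\Big(\Gamma\lambda^2\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\overline W}\varepsilon\Big)\Big).$$

The schedule in (b) works inside clusters that depend on $\varepsilon$, and it does not enforce global consensus.

For a converse, call a method *zero-respecting* if each agent's query points, messages and outputs are supported on coordinates that were nonzero in its earlier gradients or in messages it received. Local computation and message size are unrestricted. This class includes gradient tracking and accelerated gossip started at zero.

**Theorem 3.5.** There is an absolute constant $c_1$ with the following property. Whenever $\overline W\ge c_1\varepsilon$ and $L\Delta\ge c_1\varepsilon^2$, some problem on a path of $\Theta(\overline W/\varepsilon)$ agents satisfies the assumptions of Theorem 3.4 with $\theta^0=0$. On this problem, every zero-respecting method needs $\Omega(L\Delta\overline W/\varepsilon^3)$ rounds before any agent outputs a point with $\|\nabla F\|\le\varepsilon$.

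## 4. Examples

The next result shows which features of the schedule cannot be dropped. Take $n$ even, $d=1$ and $f_i(\theta)=\theta^2/2+g_i\theta$ with $\sum_ig_i=0$. All graphs in this section are bidirectional.

**Proposition 4.1.** Under Assumption 2.2:

(a) *Doubly stochastic weights.* Join two stars of $n/2$ agents at their centers, with $g_i=1$ on one star and $g_i=-1$ on the other. Then $W(g)\le3/2$, but every schedule with $m^k\equiv\mathbf 1$ has $\chi\ge n/4$.

(b) *Slowly varying weights.* On a path, let $g_i=1$ on the first half and $g_i=-1$ on the second. Then $W(g)=n/4$, but every schedule with $Q^{k+1}-Q^k\to0$ has $\chi=\Omega(n^2)$.

(c) *Data-independent weights.* On any connected graph, for every schedule fixed in advance there is a $g$ with $W(g)=1/n$ and $\chi\ge1/2$.

In each case Algorithm 1 has $\chi\le6\Gamma W(g)$, which is smaller by a factor $n^{1-o(1)}$.

## 5. Conclusion

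On bidirectional graphs, the best asymptotic consensus error of convergent Di-DGD is the stepsize times the transport cost of the local gradients, up to $n^{o(1)}$. Near-optimal weights must in general depend on the data, vary quickly and have non-uniform Perron weights.

The result has limits. On digraphs with long cycles, such as a directed ring, $W$ and $W^\circ$ can be far apart, and we do not close this gap. The lower bound concerns the mass-weighted and the largest error, and is not claimed for the unweighted mean. Algorithm 1 uses global information and exact gradients, and its constants are large.

## References

[1] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[2] V. S. Mai and E. H. Abed, "Distributed optimization over weighted directed graphs using row stochastic matrix," *ACC*, 2016.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

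[4] R. Du and H.-T. Wai, "Decentralized learning with dynamically refined edge weights: A data-dependent framework," arXiv:2601.21355, 2026.

[5] R. Du and H.-T. Wai, "Dynamic edge weight refinement for decentralized optimization over directed graphs," arXiv:2612.18280, 2026.

[6] B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie and A.-M. Kermarrec, "Refined convergence and topology learning for decentralized SGD with heterogeneous data," *AISTATS*, 2023.

[7] Y. Dandi, A. Koloskova, M. Jaggi and S. U. Stich, "Data-heterogeneity-aware mixing for decentralized learning," arXiv:2204.06477, 2022.

[8] P. Diaconis, S. Holmes and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, 2000.

[9] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," *ITCS*, 2022.

[10] G. Bouchitté and G. Buttazzo, "Characterization of optimal shapes and masses through Monge–Kantorovich equation," *J. Eur. Math. Soc.*, 2001.

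[11] K. I. Tsianos and M. G. Rabbat, "Multiscale gossip for efficient decentralized averaging in wireless packet networks," *IEEE Trans. Signal Process.*, 2013.

[12] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[13] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, 2018.

[14] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, 1999.

[15] N. Alon, R. M. Karp, D. Peleg and D. West, "A graph-theoretic game and its application to the $k$-server problem," *SIAM J. Comput.*, 1995.

[16] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, 1983.

[17] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

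[18] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[19] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[20] D. Blackwell, "Finite non-homogeneous chains," *Ann. of Math.*, 1945.

[21] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

## A. Preliminary Lemmas

For each pair $(u,v)$, fix a closed walk of length $\ell^\circ(u,v)$ through both agents. A partition *breaks* the pair if this walk is not contained in one part.

**Lemma A.1.** For any integer $\varrho\ge1$, any partition of $\mathcal V$ can be refined so that every part induces a strongly connected subgraph of diameter at most $2\varrho$, and the newly broken pairs have total capacity at most $2\lambda^2n\,{\rm cost}(w)/\varrho$.

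*Proof.* We may assume ${\rm cost}(w)=1$. If $\varrho<\lambda$, singletons suffice. Otherwise let $\nu(v)$ be $1$ plus the capacity of the pairs whose walks visit $v$. Then $\nu(\mathcal V)\le2n\le2^\lambda$.

Suppose a part $S$ contains $u,v$ with ${\rm dist}_S(u,v)>2\varrho$. The out-ball of $u$ and the in-ball of $v$ of radius $\varrho$ in $S$ are disjoint. One of them therefore has at most $|S|/2$ agents. Let $B_0\subseteq\dots\subseteq B_\varrho$ be its concentric balls.

Since $\nu(B_0)\ge1$, some $i<\varrho$ satisfies $\nu(B_{i+1})\le2^{\lambda/\varrho}\nu(B_i)\le(1+\lambda/\varrho)\nu(B_i)$. Split $S$ into $B_i$ and $S\setminus B_i$. A closed walk in $S$ that meets both sides visits $B_{i+1}\setminus B_i$. The split thus breaks capacity at most $\lambda\nu(B_i)/\varrho$.

Repeat until no such part remains. Each agent is on the ball side at most $\lambda$ times, which proves the bound. ∎

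In the next lemma and in Appendix C, the masses are the unscaled ones of Section 3.1, so $m_v^k\ge1$.

The *forward walk* picks, in each step, a courier at its current agent with probability proportional to mass, and moves with it. Its transition matrix maps $m^k$ to $m^{k+1}$. In (5), the same matrix transports the *charges* $m_i^kX_i^k$, and the inputs are then added to them.

A step is *quiet* for a cluster $C$ if no carrier of a proper ancestor of $C$ moves to or from an agent of $C$. In a quiet step no mass enters or leaves $C$. Moreover, all couriers in $C$ that are foreign to its system sit at its hub. Indeed, they rest only at hubs of clusters containing $C$, and such a hub, if it lies in $C$, is the hub of $C$.

A *period of $C$* runs from time $0$ to time $P_j$, modulo $P_j$, on the clock of its system.

**Lemma A.2.** Let $C$ have level $j\ge1$ and hub $r$, and consider a period of $C$ that is quiet for $C$. A forward walk started anywhere in $C$ ends the period at $r$ with probability at least $1/2$. Consequently, the period at least halves $\sum_{i\in C}\|c_i\|$ for any charges $c$ on $C$ with zero sum.

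*Proof.* We use induction on $j$. At time $K^j$ the walk is in some child $C'$, with hub $r'$. The carriers of $C$ do not move between times $K^j$ and $3K^j$.

We first show that the walk is at $r'$ at time $\tau_{\rm in}(r')$, except with probability $\frac1{16}+\frac1{10}$. For $j=1$ this is certain, because $C'=\{r'\}$ and nothing leaves it in the meantime.

For $j\ge2$, the interval $[K^j,3K^j]$ has length at least $5P_{j-1}$, so it contains four quiet periods of $C'$. By induction, with probability at least $15/16$ the walk ends one of them at $r'$. Condition on the first such time $t_0$.

Write $R'=R(C')$ and $M'=M(C')$. The law of the walk at time $t_0$ is entrywise at most $m^{t_0}/R'$, and this domination persists. So in any later step, the walk rides a given courier with probability at most that courier's mass divided by $R'$. If it is not at $r'$ at time $\tau_{\rm in}(r')$, there are two cases.

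- It boarded a moving carrier of $C$ before that time. The first boarding is at some $v\in C'\setminus\{r'\}$ at time $\tau_{\rm in}(v)$, and the walk reached $v$ on a courier of the system of $C'$. The reservoir accounts for $2R'$ in (8), so this case has probability at most $\sum_{v\in C'\setminus\{r'\}}b(v)/R'\le2(M'-R')/R'$.
- It did not. Then its last step was on a courier of the system of $C'$ other than the reservoir. This has probability at most $(M'-R')/R'$.

Since $R'\ge30(M'-R')$, the two cases together have probability at most $1/10$.

If $r'=r$, the period has ended. Otherwise, consider an agent $v\ne r$ on the in-tree path from $r'$ at time $\tau_{\rm in}(v)$. Mass $\mu_{\rm in}(v)$ then moves to the next agent of the path, and at most $b(v)$ other mass is present. By (9), the walk reaches $r$ at time $P_j$ except with probability $1/10$. The total failure probability is below $1/2$.

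Finally, the transition matrix of the period is the average of the map onto $r$ and another stochastic matrix. The map onto $r$ annihilates zero-sum charges, which proves the last claim. ∎

## B. Proof of Theorem 2.3

For fixed vectors $\phi_i$, put $S_k=\frac1n\sum_im_i^k\langle\phi_i,\theta_i^k-\hat\theta^k\rangle$. By (3),

$$m_i^{k+1}(\theta_i^{k+1}-\hat\theta^k)=\sum_jQ_{ij}^k(\theta_j^k-\hat\theta^k)-\gamma_k(g_i^*+o(1)).$$

This also holds if the corrections are exact only up to $1+o(1)$. Summing over $i$ gives $\hat\theta^{k+1}-\hat\theta^k=o(\gamma_k)$. Therefore

$$S_{k+1}-S_k=\frac1n\sum_{i,j}Q_{ij}^k\langle\phi_i-\phi_j,\theta_j^k-\hat\theta^k\rangle-\frac{\gamma_k}n\sum_i\langle\phi_i,g_i^*\rangle+o(\gamma_k).\tag{11}$$

Take $\phi$ optimal in (4) with $\phi_1=0$. Then $|S_k|\le De_k^{\rm avg}$, and the first term on the right is at most $e_k^{\rm avg}$. Thus

$$\gamma_k(W(g^*)-o(1))\le e_k^{\rm avg}+S_k-S_{k+1}.$$

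Sum this over $N$ consecutive steps starting at $k$, divide by $\gamma_k$, and let $k\to\infty$. We obtain $NW(g^*)\le(N+2D)\limsup_ke_k^{\rm avg}/\gamma_k$. Now let $N\to\infty$. ∎

## C. Proof of Theorem 3.1

By linearity we treat $p$ and $q$ separately. First let $q=0$, so that $\hat X=0$. Extend the schedule periodically to negative times, with zero input there.

The *backward walk* from agent $v$ at time $t$ repeatedly picks a courier at its position, with probability proportional to mass, and retraces that courier's last step. Its transition matrices are $A^{t-1},A^{t-2},\dots$. If it picks the resident of $u$ in step $k$, it earns the reward $p_u^k/a_u$, which has norm at most $1$. The expected reward of that step, given the position $u$, is $p_u^k/m_u^{k+1}$. Hence $X_v^t$ is the expected total reward.

The *$j$-walk* is the backward walk stopped when it first picks a moving carrier of level above $j$. It stays inside its level-$j$ cluster. Let $U_j(N)$ be the supremum of the norm of its expected reward during an interval of at most $N$ steps. The supremum is over intervals, starting agents, starting times and routable inputs. Put

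$$\alpha_j=U_j(T_j),\qquad\beta_j=U_j(T_{j+1}).$$

Trivially $\beta_0\le T_1=48\lambda K$.

**Step 1: $\alpha_j\le O(\lambda)(1+\beta_{j-1})$ for $1\le j\le h$.**

Fix an interval $I$ of at most $T_j$ steps. By the Markov property, we may assume the first step of the walk lies in $I$. Let $C$ be its cluster, with hub $r$.

A *ride* is a maximal run of steps on moving carriers of $C$ within one sweep. Each maximal stretch of other steps consists of a first step followed by a $(j-1)$-walk. Conditionally on that first step, its expected reward in $I$ has norm at most $1+\beta_{j-1}$.

Rides earn nothing, and there is at most one more stretch than there are rides. The interval $I$ meets at most $2(s+1)$ sweeps. It therefore suffices to show that a ride is followed by another in the same sweep with conditional probability at most $1/10$.

After a step of an outward ride, the walk is at a tree vertex $v$ at time $\tau_{\rm out}(v)$. If $v=r$, it has retraced the whole sweep. Otherwise, it can leave the ride without being stopped only by picking a courier of a child's system. This has probability at most $b(v)/\mu_{\rm out}(v)$. By (9), these probabilities sum to at most $1/10$.

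For an inward ride, (9) gives the same bound for picking a child's courier, whichever tree path the walk follows. The only other exit without being stopped is to pick a carrier of $C$ that was waiting at $v$. After that, $\tau_{\rm in}(\text{position})-\text{time}$ is positive.

This difference never decreases along the walk, since $\tau_{\rm in}(u)\ge\tau_{\rm in}(v)-1$ for every edge $(u,v)$ in $C$. Boarding the inward sweep requires the difference to be zero. So no further ride occurs in this sweep, and Step 1 follows.

**Step 2: $\beta_j\le2K+O(\lambda)\alpha_j$ for $1\le j<h$.**

Fix a $j$-walk in a cluster $C$ and an interval $I$ of at most $T_{j+1}=KT_j$ steps. We may assume that $I$ lies before the walk's starting time. Divide time into *windows* of $s$ periods of $C$. A window $J$ is *good* if both $J$ and the next window $J^+$ lie in $I$ and are quiet for $C$.

Distances to or from an ancestor's hub vary by at most $K^j$ over $C$. So one sweep of an ancestor disturbs $C$ only within $K^j+2$ consecutive steps, and spoils at most three windows. The number of sweeps that disturb $C$ during $I$ is at most

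$$\sum_{i=j+1}^h2(T_{j+1}/P_i+2)=O(\lambda).$$

Thus only $O(\lambda)$ windows meeting $I$ are not good, and each contributes at most $\alpha_j$.

Now let $J$ be good. A $j$-walk in $C$ at the end of $J^+$ is not stopped during $J\cup J^+$. Its expected reward from $J$ is therefore the value of $X$ at its position when only the inputs in $J$ are applied.

At the end of $J$, these inputs have created charges $c$ on $C$ with $\sum_{i\in C}\|c_i\|\le nT_j$. Their sum $\bar c$ satisfies $\|\bar c\|\le T_jw(\partial C)\le R(C)$. Write

$$c_i=\frac{m_i}{m(C)}\bar c+c_i',\qquad m(C)=\sum_{i\in C}m_i\ge R(C).$$

The first part keeps its form throughout $J^+$, so it contributes at most $1$ to $\|X_i\|$. The second part has zero sum and total norm at most $2nT_j$. By Lemma A.2 and (6), its total norm at the end of $J^+$ is at most $1$. Since $m_i\ge1$, the window $J$ contributes at most $2$. There are at most $K$ good windows, which proves Step 2.

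**Step 3: the top level.**

Steps 1 and 2 give $\alpha_h\le\lambda^{O(h)}K$. The $h$-walk is never stopped, every step is quiet for $\mathcal V$, and every input has zero sum.

The two most recent windows contribute at most $2\alpha_h$ to $\|X_v^t\|$. A window followed by $a\ge1$ complete windows contributes at most $2^{-s(a-1)}$, by Lemma A.2 and (6). Hence $\|X_v^t\|\le2\alpha_h+2$.

Scaling the total mass to $n$ leaves $A^k$ unchanged and multiplies $X$ by $M/n$. By (10), the result is at most $\lambda^{O(h)}K\le\Gamma$. The scaled masses are at least $n/M\ge1/\Gamma$. The period is $P_h\le4\cdot20^hD\le\Gamma D$, and each stage of the construction takes polynomial time.

**Step 4: the input $q$.**

We now use scaled masses. The deviations $X_i-\hat X$ obey (5) with the zero-sum input $q_i^k-m_i^{k+1}\bar q^k$, where $\bar q^k=\frac1n\sum_iq_i^k$.

Suppose $\max_i\|q_i^k\|\le1$. This input changes each deviation by at most $2M/n$, and row-stochastic averaging preserves that bound. Its total charge has norm at most $2n$, and this halves in each complete period. We may therefore take

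$$\kappa_a=\frac{2M}n\min\{1,\ n2^{2-a/P_h}\}.$$

These numbers sum to $O(\lambda P_hM/n)\le\Gamma D$. ∎

## D. Proof of Theorem 3.2

Each pass of Algorithm 1 has bounded length and contains a complete period, and all masses are at least $1/\Gamma$. As in Step 4, there are constants $B<\infty$ and $\vartheta<1$ with the following property:

$$\text{an input }y\text{ in step }k\text{ changes the deviations at time }t\text{ by at most }B\vartheta^{t-k}\max_i\|y_i\|.\tag{12}$$

The initial deviations also decay geometrically. Because $\gamma_{k+1}/\gamma_k\to1$, their effect is $o(\gamma_t)$.

Suppose the iterates converge to $\theta^*$. If $g^*=0$, the inputs are $o(\gamma_k)$, and (12) gives $\chi=0$.

Otherwise $g^k\to g^*\ne0$. A sufficiently late rebuild makes $\tilde g$ so close to $g^*$ that the test never fires again. So there is a final $\tilde g$, and it satisfies $4D\max_i\|g_i^*-\tilde g_i\|\le W^\circ(\tilde g)$. This gives $W^\circ(\tilde g-g^*)\le W^\circ(\tilde g)/2$, and hence $W^\circ(\tilde g)\le2W^\circ(g^*)$.

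Fix $N$ and let $t\to\infty$. Apply Theorem 3.1 to the last $N$ inputs, with $p^k=-\gamma_k\tilde g$ and $q^k=-\gamma_k(g^*-\tilde g+o(1))$. They contribute at most $\gamma_t(\frac54\Gamma W^\circ(\tilde g)+o(1))$. By (12), the older inputs contribute at most $\gamma_t(O(\vartheta^N)+o(1))$. Letting $N\to\infty$ gives $\chi\le3\Gamma W^\circ(g^*)$.

Now let $F$ be $\mu$-strongly convex, with minimizer $\theta^*$. For any schedule and all large $k$,

$$\|\hat\theta^{k+1}-\theta^*\|\le(1-\mu\gamma_k)\|\hat\theta^k-\theta^*\|+\gamma_kLe_k^{\max}.\tag{13}$$

Thus $e_k^{\max}\to0$ implies convergence. In particular, every schedule with $\chi<\infty$ converges, and Theorem 2.3 applies to it.

For Algorithm 1, put $E_k=\max_{t\le k}\max_i\|\theta_i^t-\theta^*\|$. By (12) and smoothness, $e_k^{\max}\le o(1)(1+E_k)$. Substituting this in (13) gives $E_k\le O(1)+E_k/2$. So $E_k$ is bounded, $e_k^{\max}\to0$, and the iterates converge. The last inequality of the theorem uses $W^\circ\le cW$. ∎

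## E. Proofs of Theorems 3.4 and 3.5

**Proof of Theorem 3.4.** Consider a set $C$ of agents that induces a subgraph of diameter at most $\delta\le D$. Let $F_C$ be the average of their losses, and suppose $\|\nabla F_C-\nabla F\|\le\zeta_C$ everywhere. Suppose also that $(\nabla f_i-\nabla F_C)_{i\in C}$ is everywhere routable for fixed capacities of cost $W_C$ in this subgraph.

Run the schedule of Theorem 3.1 on $C$ with $\gamma\le1/(4\Gamma\delta L)$. (A singleton simply runs gradient descent.) Let $\hat\theta^k$ and $e_k=e_k^{\max}$ refer to $C$. Put $G_k=\|\nabla F(\hat\theta^k)\|$, and let $[\,\cdot\,]$ denote the root mean square over $k<T$.

Take $p_i^k=-\gamma(\nabla f_i-\nabla F_C)(\hat\theta^k)$. The remaining input has norm at most $\gamma(G_k+\zeta_C+Le_k)$. Theorem 3.1 and Young's convolution inequality give

$$L[e]\le\gamma L\Gamma W_C+\tfrac14([G]+\zeta_C+L[e]).$$

The average $\hat\theta^k$ takes gradient steps on $F$ with error at most $Le_k+\zeta_C$. Therefore

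$$F(\hat\theta^{k+1})\le F(\hat\theta^k)-\tfrac\gamma2G_k^2+\tfrac\gamma2(Le_k+\zeta_C)^2,$$

and so $[G]\le\sqrt{2\Delta/(\gamma T)}+L[e]+\zeta_C$. Combining the two estimates yields

$$\big[\max_{i\in C}\|\nabla F(\theta_i)\|\big]\le[G]+L[e]=O\Big(\sqrt{\Delta/(\gamma T)}+\gamma L\Gamma W_C+\zeta_C\Big).\tag{14}$$

For (a), take $C=\mathcal V$, $\zeta_C=0$ and $\gamma=\min\{(4\Gamma DL)^{-1},(\Delta/(TL^2\Gamma^2\overline W^2))^{1/3}\}$.

For (b), apply Lemma A.1 with radius $\varrho$, or keep the single part $\mathcal V$ if $2\varrho\ge D$. Let $z_i$ be the capacity of the broken pairs with an end at $i$. Then $\sum_iz_i\le4\lambda^2n\overline W/\varrho$.

On a part $C$, the array $\nabla f_i-\nabla F$ is the sum of an array routed by unbroken pairs inside $C$ and a remainder $y_i$ with $\|y_i\|\le z_i$. So we may take $\zeta_C=\sum_{i\in C}z_i/|C|$.

Route the centered remainder to one agent of $C$, using capacities $z_i+\zeta_C$. This adds at most $8\varrho\zeta_C$ to $W_C$. Hence

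$$\sum_C|C|\zeta_C\le4\lambda^2n\overline W/\varrho,\qquad\sum_C|C|W_C\le33\lambda^2n\overline W.$$

Run the parts separately with $\gamma=1/(8\Gamma\varrho L)$, and average (14) with weights $|C|/n$. The mean gradient norm is

$$O\big(\sqrt{\Gamma\varrho L\Delta/T}+\lambda^2\overline W/\varrho\big).$$

Choosing $\varrho$ to be a large constant multiple of $\lceil1+\lambda^2\overline W/\varepsilon\rceil$ proves (b). ∎

**Proof of Theorem 3.5.** Lemmas 1–3 of [17] provide a function $f(x)=\sum_{j=1}^N\psi(x_{j-1},x_j)$ on $\mathbb R^N$, with $x_0=1$, that has these properties:

- $\psi$ is smooth, and it and its first two derivatives are bounded by an absolute constant.
- $\psi(a,\cdot)=0$ for $|a|\le1/2$.
- $f(0)-\inf f\le12N$, and $\|\nabla f(x)\|>1$ whenever $x_N=0$.

Fix a smooth function $\eta$ with $\eta(0)=1$ and $\eta=0$ on $[1/4,\infty)$. Define

$$H_j(x)=\psi(x_{j-1},x_j)\,\eta\Big(\sum_{i\ge j}x_i^2\Big).$$

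The function $H_j$ and its derivatives vanish outside the set $\{|x_{j-1}|>1/2,\ \sum_{i\ge j}x_i^2<1/4\}$. These sets are pairwise disjoint. So the sums $H_{\rm odd}$ and $H_{\rm even}$, over odd and even $j$, have gradients and Hessians bounded by absolute constants.

Give the first, middle and last thirds of a path, respectively, the functions

$$f+2H_{\rm odd}-H_{\rm even},\qquad f-H_{\rm odd}-H_{\rm even},\qquad f-H_{\rm odd}+2H_{\rm even}.$$

Their average is $f$. They are $L_0$-smooth and their gradients are within $\varsigma_0$ of $\nabla f$, where $L_0$ and $\varsigma_0$ are absolute constants.

Suppose $x_i=0$ for all $i\ge j$. At such a point, all partial derivatives of index above $j$ vanish. Moreover $\partial_jf=\partial_jH_j$, and $\partial_jH_i=0$ for $i\ne j$. Hence only the first third can discover a new odd coordinate, and only the last third a new even one. Reaching coordinate $N$ takes at least $(N-1)n/3$ rounds.

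Replace each local function $\tilde f$ by $(L_0\varepsilon^2/L)\tilde f(L\theta/(L_0\varepsilon))$. The new functions are $L$-smooth, with heterogeneity at most $\varsigma_0\varepsilon$. Their average has gradient norm above $\varepsilon$ whenever $\theta_N=0$. Take

$$N=\Big\lfloor\frac{L\Delta}{12L_0\varepsilon^2}\Big\rfloor,\qquad n=3\Big\lfloor\frac{\overline W}{6\varsigma_0\varepsilon}\Big\rfloor.$$

Then the initial gap is at most $\Delta$, and $2D\varsigma_0\varepsilon\le\overline W$, so Assumption 3.3 holds. For $c_1$ large, $N\ge2$ and $n\ge3$, and the bound follows. ∎

## F. Proof of Proposition 4.1

We may assume $\chi<\infty$. By (13), the iterates converge to $0$, so (11) holds with $g^*=g$.

(a) Each of the $n/2$ positive units can be routed to a negative one in at most three hops, so $W(g)\le3/2$.

Let $\phi$ be the indicator of the positive star. Only the two bridge entries of $Q^k$ appear in (11), and each is at most $1$. The first term of (11) is thus at most $2e_k^{\max}/n$, and the second equals $-\gamma_k/2$. Summing as in Appendix B gives $2\chi/n\ge1/2$.

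(b) The flow across edge $\{i,i+1\}$ must be $\sigma_i=\min\{i,n-i\}$. Hence $W(g)=\frac1n\sum_i\sigma_i=n/4$.

Take a subsequence $k_l$ along which $Q^{k_l}\to Q$. Then $Q^{k_l+t}\to Q$ for each fixed $t$, so the row sums of $Q$ equal its column sums. On a path this forces $Q_{i,i+1}=Q_{i+1,i}=:\omega_i$, with $\sum_i\omega_i\le n/2$.

Apply (11) with $\phi$ the indicator of $\{1,\dots,i\}$. Average over $N$ steps starting at $k_l$, and divide by $\gamma_{k_l}$. Let $l\to\infty$ and then $N\to\infty$, passing to subsequences. The averaged, rescaled deviations converge to numbers $x_i$ with $|x_i|\le\chi$ and $\omega_i(x_{i+1}-x_i)=\sigma_i$. By Cauchy–Schwarz,

$$2\chi\ge\sum_i\frac{\sigma_i}{\omega_i}\ge\frac2n\Big(\sum_i\sqrt{\sigma_i}\Big)^2=\Omega(n^2).$$

(c) Some agent $v$ has $m_v^{k+1}\le1$ for infinitely many $k$. Put $g_v=1$, put $g_u=-1$ at one neighbor $u$, and let $g$ vanish elsewhere. Then $W(g)=1/n$.

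At those steps, (3) and $\hat\theta^{k+1}-\hat\theta^k=o(\gamma_k)$ give $e_k^{\max}+e_{k+1}^{\max}\ge(1-o(1))\gamma_k$. Hence $\chi\ge1/2$. ∎
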